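# The Implicit Bias of Dual Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual-accelerated method of Ji, Srebro and Telgarsky is normalized gradient descent with momentum $t/(t+1)$. On separable data it finds the same classifier as gradient descent, only faster. We ask whether the two also agree on nonseparable data, and show that they do not. We give an expansion of the iterates with $o(1)$ error on every dataset. On nonseparable data the risk converges polynomially faster than $1/t^2$, but the iterates can diverge almost orthogonally to the maximum-margin direction of gradient descent. When the separable examples are rare, the direction is determined by a Toda-type system and keeps more than half of the maximum margin, and the constant $1/2$ is optimal. Among the schedules $t/(t+\alpha)$ with $\alpha\ge1$, only $\alpha=1$ changes the bias. On separable data, the same analysis gives the margin rate of the method with its sharp constant.

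## 1 Introduction

When a training problem has many nearly optimal solutions, the optimizer decides which one is returned. This *implicit bias* is best understood for linear classifiers with the exponential loss. On separable data, gradient descent converges in direction to the maximum-margin classifier (Soudry et al., 2018).

Nonseparable data splits into a *core*, on which the risk has a finite minimizer, and a *fringe*, which can be separated without changing any prediction on the core. A fringe is present as soon as some nonnegative feature, such as a rare word or a border pixel, occurs in only one class. Gradient descent fits the core and maximizes the margin on the fringe (Ji and Telgarsky, 2019).

Ji, Srebro and Telgarsky (2021) sped up margin maximization by accelerating the dual problem. With $\mathcal R$ denoting the empirical risk, their method is

$$g_t=\beta_t\Big(g_{t-1}+\frac{\nabla\mathcal R(w_t)}{\mathcal R(w_t)}\Big),\qquad w_{t+1}=w_t-g_t-\frac{\nabla\mathcal R(w_t)}{\mathcal R(w_t)},$$

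where the dual derivation produces the unusual coefficient $\beta_t=t/(t+1)$. They prove that this momentum preserves the bias on separable data. They also report good results on nonseparable data, where their guarantee says nothing about the classifier. Does the method find the same classifier as gradient descent there?

**Contributions.** It does not, and the cause is the particular coefficient $t/(t+1)$. We study the family $\beta_t=t/(t+\alpha)$ with $\alpha\ge1$, in discrete time and with the original unit step size.

- For $\alpha=1$ and any nonseparable dataset, $w_t=\sigma\ln t+b+o(1)$, and the excess risk is $O(t^{-\kappa})$ for some $\kappa>2$. Four examples suffice to make $\sigma$ almost orthogonal to the direction of gradient descent. Every $\alpha>1$ restores that direction (Section 3).
- If the fringe is a vanishing fraction of the data, $\sigma$ converges to the escape velocity of a Toda-type system. This limit has more than half of the maximum margin and lies within $45^\circ$ of the maximum-margin direction. Both constants are optimal (Section 4).
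- On separable data with $n$ examples and maximum margin $\bar\gamma$, the original method has margin gap at most $4\ln(n)/(\bar\gamma t(t+3))$. We find the limit of $t^2$ times the gap on every dataset, which shows that the constant $4$ is optimal (Section 5).

Section 6 lists open problems. Proofs not given in the body are in the appendices.

### 1.1 Related Work

The core–fringe decomposition is due to Ji and Telgarsky (2019), who prove an $O(\ln^2(t)/t)$ risk rate for gradient descent. B. Wang et al. (2022) show that constant momentum preserves the bias on separable data.

The margin bound of Ji et al. (2021) is $O(\ln(n)\ln(t)/(\bar\gamma t^2))$. G. Wang et al. (2023) remove the $\ln t$ by changing the step size, with leading constant $8$. Sakabe (2026) finds the leading-order divergence of standard Nesterov acceleration on convex functions unbounded below, after subtracting the minimum-norm gradient. We use the same shift, but study the next term, which is the leading one on nonseparable data. Karmarkar et al. (2026) approximate the margin with fewer matrix-vector products by a different kind of algorithm. Our sharpness claims concern only the momentum method.

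The iteration above is Nesterov's method on $\ln\mathcal R$ with damping $\alpha/t$ (Su et al., 2016). For $\alpha<3$, the general convex guarantee is $O(t^{-2\alpha/3})$ when a minimizer exists (Attouch et al., 2019; Apidopoulos et al., 2020), which is $t^{-2/3}$ at $\alpha=1$. Weakly damped trajectories can fail to converge on specially constructed objectives (arXiv:2612.10225; arXiv:2612.36924). Here gradient descent diverges too, and the question is the direction. Our descent lemma uses cocoercivity, as in Kim and Fessler (2016).

The limit equation of Section 4 is the radial form of the Liouville and Toda systems (Chipot et al., 1997; Jost and Wang, 2002; Lin and Zhang, 2010). Its Pohozaev identity is classical, and its asymptotic velocities are studied in scattering theory (Moser, 1975; Gorni and Zampieri, 1990). The connection to implicit bias appears to be new.

## 2 Notation

The examples $(x_i,y_i)_{i=1}^n$ have $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i=\pm1$. Norms are Euclidean, and $\mathbf e_j$ is a standard basis vector. The matrix $Z$ has rows $z_i:=-y_ix_i$. Put

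$$\mathcal R(w):=\frac1n\sum_ie^{\langle z_i,w\rangle},\qquad \psi(\xi):=\ln\sum_ie^{\xi_i},\qquad \gamma(w):=\frac{-\max_i\langle z_i,w\rangle}{\|w\|}.$$

A *dual optimum* minimizes $\|Z^\top q\|$ over the simplex $\Delta_n$. All dual optima have the same image $\bar z=Z^\top q$. On nonseparable data $\bar z=0$. On separable data $\bar z=-\bar\gamma\bar u$, where $\bar u$ is the unit vector attaining the maximum margin $\bar\gamma$ (Ji et al., 2021, Lemma A.1).

Let $\tilde Z$ have rows $\tilde z_i:=z_i-\bar z$. Optimality of $\bar z$ gives $\langle\tilde z_i,\bar z\rangle\ge0$, and hence $\|\tilde z_i\|\le1$. We partition the examples as follows.

- The *core* $I_0$ is the union of the supports of the dual optima. On it, $\langle\tilde z_i,\bar z\rangle=0$.
- The *fringe* $I_1$ contains the other examples with $\langle\tilde z_i,\bar z\rangle=0$.
- The remaining examples form $I_2$, which is empty on nonseparable data.

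Let $S:=\operatorname{span}\{\tilde z_i:i\in I_0\}$, let $\Pi$ and $\Pi_\perp$ project onto $S$ and $S^\perp$, and define

$$a_i:=-\Pi_\perp\tilde z_i,\qquad f_0(v):=\ln\sum_{i\in I_0}e^{\langle\tilde z_i,v\rangle}\quad(v\in S).$$

The vector $\bar z$ is orthogonal to $S$ and to every $a_i$ with $i\in I_1$. The next lemma is essentially the decomposition of Ji and Telgarsky (2019). We write $H$ for entropy.

**Lemma 2.1.**

1. The sublevel sets of $f_0$ are compact, and $f_0$ is strongly convex on each. Call its minimizer $\bar v$.
2. The distribution $\bar q_i\propto e^{\langle\tilde z_i,\bar v\rangle}\mathbf 1[i\in I_0]$ is the dual optimum of largest entropy, and $H(\bar q)=f_0(\bar v)$.
3. There is a unique shortest $\hat w$ with $\langle a_i,\hat w\rangle\ge1$ for all $i\in I_1$. It has the form $\hat w=\sum_{i\in I_1}\lambda_ia_i$, with $\lambda_i\ge0$ and $\sum_i\lambda_i=\|\hat w\|^2$.

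On nonseparable data with a nonempty fringe, gradient descent diverges in the direction of $\hat w$. We compare another direction $u$ with it through the *relative margin*

$$\rho(u):=\frac{\|\hat w\|\min_{i\in I_1}\langle a_i,u\rangle}{\|u\|}\le\cos\angle(u,\hat w).$$

The inequality follows from part 3 of the lemma, and $\rho(\hat w)=1$. Finally, let

$$F(w):=\psi(\tilde Zw)-f_0(\bar v)\ge0,\qquad c_i:=e^{\langle\tilde z_i,\bar v\rangle-f_0(\bar v)}\quad(i\in I_1).$$

On nonseparable data, $F=\ln\mathcal R-\ln\inf\mathcal R$. Unless stated otherwise, constants may depend on the dataset and on $\alpha$.

## 3 Analysis of Algorithm 1

> **Algorithm 1**
>
> **Input:** data matrix $Z$ and damping $\alpha\ge1$.
>
> **Initialize:** $w_0=g_{-1}=0$.
>
> **For** $t=0,1,2,\dots$:
>
> 1. $q_t\leftarrow\nabla\psi(Zw_t)$.
> 2. $g_t\leftarrow\beta_t(g_{t-1}+Z^\top q_t)$, where $\beta_t=t/(t+\alpha)$.
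> 3. $w_{t+1}\leftarrow w_t-g_t-Z^\top q_t$.

The method of Ji et al. (2021) is the case $\alpha=1$. By induction, $g_t$ and $-w_t$ are nonnegative combinations of the vectors $Z^\top q_j$, with total weights $t/(\alpha+1)$ and

$$A_t:=\frac{t(t+2\alpha+1)}{2(\alpha+1)}$$

respectively. Define the residual $r_t:=w_t+A_t\bar z$, which equals $w_t$ on nonseparable data. The first theorem describes it on all data.

**Theorem 3.1.** For every dataset and every $\alpha\ge1$, we have $F(w_t)=O(1/t^2)$, $\Pi w_t\to\bar v$ and $q_t\to\bar q$.

1. If $\alpha=1$, the masses $M_i:=\sum_tt\,q_{t,i}$ are finite for $i\notin I_0$, and for some $b\in\mathbb R^d$,
$$r_t=\sigma\ln t+b+o(1),\qquad \sigma:=\sum_{i\notin I_0}M_ia_i.$$
If $I_1\neq\emptyset$, then $\kappa:=\min_{i\in I_1}\langle a_i,\sigma\rangle>2$ and $F(w_t)=\Theta(t^{-\kappa})$. Otherwise $F(w_t)$ decays geometrically.
2. If $\alpha>1$, then $r_t=2\hat w\ln t+O(\sqrt{\ln t})$.

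So the original method always separates the fringe. The second theorem shows that it guarantees no fraction of the maximum margin.

**Theorem 3.2.** Let $\alpha=1$ and $0<\varepsilon\le1/2$, and consider the nonseparable dataset

$$z_1=-2\varepsilon\mathbf e_3,\qquad z_2=\varepsilon\mathbf e_3,\qquad z_3=(\mathbf e_3-\mathbf e_1)/2,\qquad z_4=-\sqrt\varepsilon\,\mathbf e_2.$$

As $\varepsilon\to0$, we have $\sigma/\|\sigma\|\to\mathbf e_1$ and $\hat w/\|\hat w\|\to\mathbf e_2$. In particular, $\rho(\sigma)\to0$.

Section 3.1 explains informally why $\alpha=1$ is special. Section 3.2 bounds the energy of the iterates, and Section 3.3 turns to their margins.

### 3.1 Motivation from Logarithmic Time

Once the core has been fitted, the component $u$ of the iterate in $S^\perp$ roughly follows $\ddot u+(\alpha/t)\dot u=\sum_{i\in I_1}c_ia_ie^{-\langle a_i,u\rangle}$. In the time variable $s=\ln t$, this reads

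$$u''+(\alpha-1)u'=\sum_{i\in I_1}c_ia_ie^{2s-\langle a_i,u\rangle}.$$

Each fringe example acts as a wall $\langle a_i,u\rangle=2s$ that advances at constant speed. If $\alpha>1$, friction slows the particle to the smallest velocity that stays ahead of every wall, which is $2\hat w$. If $\alpha=1$, there is no friction. The particle bounces off the walls, outruns them, and keeps whatever velocity the collisions gave it.

### 3.2 Energy Bounds

Write $F_t:=F(w_t)$ and

$$h_t:=\nabla F(w_t)=Z^\top q_t-\bar z,\qquad \tilde g_t:=g_t-\frac{t\bar z}{\alpha+1},\qquad \zeta_t:=\langle h_t,\bar z\rangle\ge0,\qquad Q_t:=\sum_{i\notin I_0}q_{t,i}.$$

Then $\tilde g_0=0$ and $\tilde g_{t+1}=\beta_{t+1}(\tilde g_t+h_{t+1})$. The velocity in logarithmic time is $p_t:=-(t+\alpha)\tilde g_t$. With $\omega_t:=(\alpha-1)/(t+\alpha)$, the updates become

$$p_{t+1}=(1-\omega_t)p_t-(t+1)h_{t+1},\qquad r_{t+1}=r_t+\frac{p_t}{t+\alpha}-h_t.\tag{1}$$

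**Lemma 3.3.** For all $t\ge0$,

$$F_{t+1}+\tfrac12\|\tilde g_t+h_{t+1}\|^2\le F_t+\tfrac12\|\tilde g_t\|^2-\tfrac12\|h_t\|^2-\frac{t+1}{\alpha+1}\zeta_{t+1}.$$

In particular, $F_t+\frac12\|\tilde g_t\|^2$ is nonincreasing and $F_t\le F_0$.

The usual analysis of Nesterov's method bounds $F_t$ using the distance to a minimizer. There may be no minimizer here, so we use the fixed vector $\hat w$ instead.

**Lemma 3.4.** There is a constant $K$ such that for all $t$:

1. $Q_t\le F_t$, $\|\Pi w_t-\bar v\|^2\le KF_t$, and $|\ln(q_{t,i}/c_i)+\langle a_i,r_t\rangle|\le K\sqrt{F_t}$ for $i\in I_1$;
2. $Q_t\le-\langle\hat w,h_t\rangle+K\zeta_t$;
3. $F_t\le-\langle\hat w,h_t\rangle+K(\zeta_t+\|h_t\|^2)$.

Multiplying Lemma 3.3 by $(t+1)^2$ creates a source term $(2t+1)F_t$. Part 3 splits it into a piece that telescopes through (1) and a piece absorbed by the negative terms. This gives the following bounds.

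**Lemma 3.5.** The sequences $t^2F_t$ and $p_t$ are bounded, and

$$\sum_t\big(t^2\|h_t\|^2+t^3\zeta_t+\omega_t\|p_t-2\hat w\|^2\big)<\infty.$$

### 3.3 Margin Analysis

For $\alpha>1$, the last term of this sum forces $p_t$ towards $2\hat w$ on average. For $\alpha=1$ that term vanishes, and the next lemma shows that the limiting velocity lies strictly beyond every wall.

**Lemma 3.6.** Suppose that $P_t\to\sigma$, and that for each $i\in I_1$ the sequence $U_{t,i}:=c_it^2e^{-\langle a_i,u_t\rangle}$ is bounded with $\sum_tU_{t,i}/t<\infty$. Suppose also that

$$u_{t+1}=u_t+\frac{P_t}t+O(t^{-2}),\qquad P_{t+1}=P_t+\frac1t\sum_{i\in I_1}U_{t,i}a_i+O(t^{-2}).$$

Then $\langle a_i,\sigma\rangle>2$ and $U_{t,i}\to0$ for all $i\in I_1$, and $u_t-\sigma\ln t$ converges.

*Proof.* Let $\delta_i:=\langle a_i,\sigma\rangle-2$. Since $u_t=\sigma\ln t+o(\ln t)$, we have $U_{t,i}=t^{-\delta_i+o(1)}$, and boundedness gives $\delta_i\ge0$. The first recursion implies

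$$U_{t+1,i}=U_{t,i}+\frac{U_{t,i}}t\big(2-\langle a_i,P_t\rangle\big)+O(t^{-2}).$$

Hence $L_t:=\sum_iU_{t,i}+\frac12\|P_t-\sigma\|^2$ satisfies

$$L_{t+1}-L_t=-\frac1t\sum_i\delta_iU_{t,i}+O(t^{-2}).$$

Each $\delta_iU_{t,i}$ either is zero or decays polynomially. The right side is therefore $O(t^{-1-\delta})$ for some $\delta\in(0,1)$.

The summability assumption gives $\liminf L_t=0$, so $L_t=O(t^{-\delta})$. Thus $U_{t,i}=O(t^{-\delta})$, which forces $\delta_i\ge\delta$. Also $\|P_t-\sigma\|=O(t^{-\delta/2})$, so the increments of $u_t-\sigma\ln t$ are summable. ∎

Appendix B derives Theorem 3.1 from these lemmas. In the four-point example, the core pulls the iterate a long way into the slanted wall $z_3$, which deflects it along $\mathbf e_1$ at high speed.

*Proof of Theorem 3.2.* The core is $\{1,2\}$, and $a_3=\mathbf e_1/2$, $a_4=\sqrt\varepsilon\,\mathbf e_2$. Hence $\hat w=(2,\varepsilon^{-1/2},0)$ and $\sigma=(\sigma_1,\sigma_2,0)$ with $\sigma_1,\sigma_2>0$.

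The normalizer $\Lambda_t:=\sum_ie^{\langle z_i,w_t\rangle}$ lies in $[1,4]$. The lower bound holds because one of the two core terms is at least $1$, and the upper bound follows from Lemma 3.3.

*Upper bound on $\sigma_2$.* Let $\ell_t:=\langle a_4,w_t\rangle$ and $\pi_t:=\langle a_4,p_t\rangle=\varepsilon\sum_{j\le t}je^{-\ell_j}/\Lambda_j$. Both are nondecreasing, and $\ell_{t+1}\ge\ell_t+\pi_t/(t+1)$.

Suppose $\pi_t$ reaches $3$, first at time $m$. Then $m\ge2$ and $3>\pi_{m-1}\ge\varepsilon m^2e^{-\ell_m}/16$. For $t\ge m$ we have $\ell_t\ge\ell_m+3\ln\frac{t+1}{m+1}$, so

$$\lim_t\pi_t\le3+\varepsilon e^{-\ell_m}(m+1)^3\sum_{t\ge m}\frac1{(t+1)^2}\le3+48\cdot\frac{27}8=165.$$

Whether or not $\pi_t$ reaches $3$, it follows that $\sigma_2\le165/\sqrt\varepsilon$.

*Lower bound on $\sigma_1$.* The coordinate $w_{t,1}$ is nondecreasing, and $\Lambda_t\le4$ gives $w_{t,3}\le w_{t,1}+3$. Let $T:=\lceil4/\varepsilon\rceil$, and suppose $w_{T,1}+3\le1/(10\varepsilon)$. Then $\varepsilon w_{t,3}\le0.1$ for all $t\le T$. Since $z_3$ and $z_4$ are orthogonal to $\mathbf e_1+\mathbf e_3$,

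$$-\langle\mathbf e_1+\mathbf e_3,h_t\rangle=\frac{\varepsilon(2e^{-2\varepsilon w_{t,3}}-e^{\varepsilon w_{t,3}})}{\Lambda_t}\ge\frac\varepsilon8.$$

Therefore $w_{T,1}+w_{T,3}\ge\varepsilon A_T/8\ge1/(2\varepsilon)$. But our assumption bounds this sum by $1/(5\varepsilon)$. Hence $w_{T,1}>1/(10\varepsilon)-3$.

On the other hand, $p_{t,1}=\frac12\sum_{j\le t}jq_{j,3}$ increases to $\sigma_1$, so (1) gives $w_{T,1}\le\frac12+\sigma_1(2+\ln T)$. Thus $\sigma_1=\Omega\big(1/(\varepsilon\ln(1/\varepsilon))\big)$ as $\varepsilon\to0$, and $\sigma_2/\sigma_1\to0$. ∎

## 4 Analysis of Rare Fringes

In Theorem 3.2, the iterate meets the fringe while it is still fitting the core. If the fringe is a small fraction of the data, the core is fitted first, and a guarantee returns.

Let $\alpha=1$, and fix a nonseparable dataset with a nonempty fringe. Let $\sigma_N$ be the vector of Theorem 3.1 when each core example is repeated $N$ times. Repetition changes neither the $a_i$ nor $\hat w$. With the weights $c_i$ of the original dataset, consider

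$$W''(\tau)+\frac{W'(\tau)}\tau=\sum_{i\in I_1}c_ia_ie^{-\langle a_i,W(\tau)\rangle},\qquad W(0)=W'(0)=0.\tag{2}$$

**Theorem 4.1.**

1. Equation (2) has a unique global solution, the limit $\sigma_\infty:=\lim_{\tau\to\infty}\tau W'(\tau)$ exists, and $\sigma_N\to\sigma_\infty$.
2. We have $\rho(\sigma_\infty)>1/2$ and $\angle(\sigma_\infty,\hat w)<45^\circ$. Hence the same holds for $\sigma_N$ when $N$ is large.
3. Neither constant can be improved, even for $d=3$.

The constants come from a conservation law. Define the masses $m_i:=\int_0^\infty\tau c_ie^{-\langle a_i,W(\tau)\rangle}d\tau$.

**Lemma 4.2.** Equation (2) has a unique global solution, and its masses are finite. Moreover,

$$\sigma_\infty=\sum_im_ia_i,\qquad \min_{i\in I_1}\langle a_i,\sigma_\infty\rangle>2,\qquad \|\sigma_\infty\|^2=4\sum_im_i.$$

The last equality is the Pohozaev identity.

*Proof of part 2 of Theorem 4.1.* Since $\langle a_i,\hat w\rangle\ge1$, the identity gives $\|\sigma_\infty\|^2\le4\langle\sigma_\infty,\hat w\rangle$. Thus $\|\sigma_\infty\|\le4\|\hat w\|$, and

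$$\rho(\sigma_\infty)>\frac{2\|\hat w\|}{\|\sigma_\infty\|}\ge\frac12.$$

Lemma 2.1 also gives $\langle\sigma_\infty,\hat w\rangle>2\|\hat w\|^2$. Multiplying the two lower bounds on $\langle\sigma_\infty,\hat w\rangle$ shows that the squared cosine exceeds $1/2$. ∎

Repeating a fringe example multiplies its weight $c_i$, and has no effect on the limiting direction of gradient descent. Its effect on $\sigma_\infty$ depends on the geometry of the fringe.

**Proposition 4.3.** Index the fringe by $1,\dots,k$.

1. Suppose the $a_i$ are linearly independent with positive pairwise inner products. Then, up to scaling, at most one weight vector $c$ makes $\sigma_\infty$ parallel to $\hat w$.
2. Suppose $a_i=(\mathbf e_i-\mathbf e_{i+1})/\sqrt2$, as in a chain of pairwise comparisons. Then $\sigma_\infty=4\hat w$ for all positive weights.

In the first case, with $k\ge2$, almost all weights miss the maximum margin. In the second, (2) is the integrable Toda lattice in logarithmic time, and the maximum margin is recovered exactly.

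## 5 Application: Sharp Rates on Separable Data

The same tools show that the entire family keeps the accelerated rate on separable data. Moving $\alpha$ slightly above $1$ therefore restores the asymptotic bias at an arbitrarily small cost in the margin bound.

**Theorem 5.1.** Suppose the data is separable and $\alpha\ge1$.

1. For all $t\ge1$,
$$\gamma(w_t)\ge\bar\gamma-\frac{2(\alpha+1)\ln n}{\bar\gamma\,t(t+2\alpha+1)}.$$
2. The gap satisfies
$$\lim_{t\to\infty}t^2\big(\bar\gamma-\gamma(w_t)\big)=\frac{2(\alpha+1)}{\bar\gamma}\big(H(\bar q)+\ln\|\bar q\|_\infty\big).$$
The last factor can be $\ln n-O(\ln\ln n)$, so the constant in part 1 is optimal.
3. If $\alpha=1$, the $z_i$ are linearly independent, and some example lies outside the core, then $\big\|w_t/\|w_t\|-\bar u\big\|=\Theta(\ln(t)/t^2)$.

For the original method, the factor $\ln t$ is thus absent from the margin but present in the direction. It comes from momentum contributed by examples outside the core.

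## 6 Concluding Remarks and Open Problems

Dual acceleration selects the one member of the family $t/(t+\alpha)$ that has no friction in logarithmic time. On nonseparable data this makes the risk converge faster than $1/t^2$, and it makes the limiting classifier depend on the whole trajectory.

A first open problem is to locate the transition more finely. For regular schedules $\beta_t=\frac t{t+1}(1-\eta_t)$ with $0\le\eta_t<1$, is the bias of gradient descent preserved on all data exactly when $\sum_t\eta_t=\infty$?

A second is to classify the fringes for which $\sigma_\infty$ is parallel to $\hat w$ for all weights.

Finally, our nonseparable results are asymptotic and concern the training problem with the exponential loss. They do not decide whether the new bias helps or hurts test error.

## A The Core and the Fringe

*Proof of Lemma 2.1.* The dual optima are the $q\in\Delta_n$ with $\tilde Z^\top q=0$. Averaging gives one, $q^\circ$, whose support is exactly $I_0$.

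For nonzero $v\in S$, the numbers $\langle\tilde z_i,v\rangle$ with $i\in I_0$ are not all zero and have mean zero under $q^\circ$, so they take both signs. Hence $f_0$ is coercive, and its Hessian, a covariance matrix, is positive definite on $S$. This proves part 1.

The condition $\nabla f_0(\bar v)=0$ says that $\bar q$ is a dual optimum. Every dual optimum $q$ has $H(q)\le-\sum_{i\in I_0}q_i\ln\bar q_i=f_0(\bar v)$, with equality exactly at $q=\bar q$. This proves part 2.

Suppose a distribution $\nu$ on $I_1$ had $\sum_i\nu_ia_i=0$. Then $\sum_i\nu_i\tilde z_i=\sum_{j\in I_0}\mu_j\tilde z_j$ for some real $\mu_j$. For large $C$, normalizing $\nu-\mu+Cq^\circ$ gives a dual optimum whose support meets $I_1$, a contradiction. The constraints in part 3 are therefore feasible, and the KKT conditions give the stated form. ∎

## B Omitted Proofs from Section 3

*Proof of Lemma 3.3.* The Hessian of $F$ is a covariance matrix of the $z_i$, so $F$ is convex and $1$-smooth. Cocoercivity gives

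$$F_{t+1}\le F_t+\langle h_{t+1},w_{t+1}-w_t\rangle-\tfrac12\|h_{t+1}-h_t\|^2.$$

Substituting $w_{t+1}-w_t=-\tilde g_t-h_t-(A_{t+1}-A_t)\bar z$ turns the right side into

$$F_t-\langle h_{t+1},\tilde g_t\rangle-\tfrac12\|h_{t+1}\|^2-\tfrac12\|h_t\|^2-(A_{t+1}-A_t)\zeta_{t+1}.$$

Complete the square and use $A_{t+1}-A_t\ge(t+1)/(\alpha+1)$. Monotonicity follows from $\beta_{t+1}\le1$. ∎

*Proof of Lemma 3.4.* Splitting off the core gives

$$F_t=f_0(\Pi w_t)-f_0(\bar v)-\ln(1-Q_t).\tag{3}$$

Thus $Q_t\le F_t$. Since $F_t\le F_0$, the point $\Pi w_t$ stays in a fixed sublevel set of $f_0$, where strong convexity yields

$$C^{-1}\|\Pi w_t-\bar v\|^2\le f_0(\Pi w_t)-f_0(\bar v)\le C\|\nabla f_0(\Pi w_t)\|^2.$$

For $i\in I_1$ we have $\ln(q_{t,i}/c_i)+\langle a_i,r_t\rangle=\langle\tilde z_i,\Pi w_t-\bar v\rangle-F_t$. This proves part 1. Its constant depends only on $f_0-f_0(\bar v)$ and on an upper bound for $F_0$.

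Since $\zeta_t=\sum_{i\in I_2}q_{t,i}\langle\tilde z_i,\bar z\rangle$, the mass of $q_t$ on $I_2$ is at most $C\zeta_t$. Also,

$$-\langle\hat w,h_t\rangle=\sum_iq_{t,i}\langle a_i,\hat w\rangle\ge\sum_{i\in I_1}q_{t,i}-\|\hat w\|\sum_{i\in I_2}q_{t,i}.$$

This proves part 2, which implies $Q_t\le C\|h_t\|$.

Next, $\|h_t-\nabla f_0(\Pi w_t)\|\le2Q_t$, so $\|\nabla f_0(\Pi w_t)\|\le C\|h_t\|$. By (3), $1-Q_t\ge e^{-F_0}$, so $-\ln(1-Q_t)\le Q_t+CQ_t^2$. Now (3) gives $F_t\le Q_t+C\|h_t\|^2$, and part 3 follows from part 2. ∎

*Proof of Lemma 3.5.* All constants below are independent of $T$. Let

$$D_T:=\frac12\sum_{t<T}(t+1)^2\|h_t\|^2+\frac1{\alpha+1}\sum_{t\le T}t^3\zeta_t.$$

Cauchy–Schwarz gives $\sum_{t<T}\|h_t\|\le2\sqrt{D_T}$. Multiply Lemma 3.3 by $(t+1)^2$, and use $(t+1)\tilde g_t=-(1-\omega_t)p_t$ and $(t+1)(\tilde g_t+h_{t+1})=-p_{t+1}$. Summing over $t<T$,

$$T^2F_T+\tfrac12\|p_T\|^2+D_T+\sum_{t<T}\omega_t\Big(1-\frac{\omega_t}2\Big)\|p_t\|^2\le\sum_{t<T}(2t+1)F_t.\tag{4}$$

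Apply Lemma 3.4(3) for each $t<T$, and add $2T(K\zeta_T-\langle\hat w,h_T\rangle)$, which is nonnegative by Lemma 3.4(2). The right side of (4) is then at most

$$-2\sum_{t\le T}t\langle\hat w,h_t\rangle+\|\hat w\|\sum_{t<T}\|h_t\|+K\sum_{t<T}(2t+1)\|h_t\|^2+K\sum_{t\le T}(2t+1)\zeta_t.$$

The second term is $O(\sqrt{D_T})$. The coefficients in the last two sums are of lower order than those in $D_T$. Together, these three terms are at most $\frac12D_T+C$. For the first term, (1) gives $-\sum_{t\le T}th_t=p_T+\sum_{t<T}\omega_tp_t$.

Put $\hat p_t:=p_t-2\hat w$. Whenever $\omega_t\le1/2$, which holds for all but finitely many $t$,

$$\Big(1-\frac{\omega_t}2\Big)\|p_t\|^2-2\langle\hat w,p_t\rangle\ge\tfrac12\|\hat p_t\|^2+2\langle\hat w,\hat p_t\rangle-4\omega_t\|\hat w\|^2.$$

Since $\sum_t\omega_t^2<\infty$, we obtain

$$T^2F_T+\tfrac12\|\hat p_T\|^2+\tfrac12D_T+\tfrac12\sum_{t<T}\omega_t\|\hat p_t\|^2\le C-2(\alpha-1)\langle\hat w,Y_T\rangle,\tag{5}$$

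where, by (1),

$$Y_T:=\sum_{t<T}\frac{\hat p_t}{t+\alpha}=r_T-2\hat w\ln T+\sum_{t<T}h_t+O(1).\tag{6}$$

For $i\in I_1$, Lemma 3.4(1) and $q_{T,i}\le F_T$ give $\langle a_i,r_T\rangle-2\ln T\ge-\ln(1+T^2F_T)-C$. Sum these inequalities with the weights $\lambda_i$ of Lemma 2.1. By (6), the right side of (5) is at most

$$C\big(1+\ln(1+T^2F_T)+\sqrt{D_T}\big).$$

This is sublinear in the left side of (5), which is therefore bounded. ∎

*Proof of Theorem 3.1.* The first sentence follows from Lemmas 3.5 and 3.4(1). Lemma 3.5 also gives $\sum_t\|h_t\|<\infty$, so $r_t=O(\ln t)$ by (1).

*The case $\alpha>1$.* Here $\sum_t\|\hat p_t\|^2/(t+\alpha)<\infty$. Cauchy–Schwarz gives $Y_T=O(\sqrt{\ln T})$, and (6) proves part 2.

*The expansion for $\alpha=1$.* Now $p_T=-\sum_{t\le T}th_t$. By Lemmas 3.4(2) and 3.5,

$$\sum_{t\le T}tQ_t\le\langle\hat w,p_T\rangle+K\sum_{t\le T}t\zeta_t\le C.$$

Hence the masses are finite, and $P_t:=\Pi_\perp p_t=\sum_{j\le t}j\sum_iq_{j,i}a_i$ converges to $\sigma$.

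Let $u_t:=\Pi_\perp r_t$. For $i\in I_2$,

$$q_{t,i}\le\exp\big(\langle\tilde z_i,r_t\rangle-A_t\langle\tilde z_i,\bar z\rangle-f_0(\bar v)\big)=e^{-\Omega(t^2)}.$$

For $i\in I_1$, Lemma 3.4(1) gives $t^2q_{t,i}=U_{t,i}(1+O(1/t))$, in the notation of Lemma 3.6. So $U_{t,i}$ is bounded and $\sum_tU_{t,i}/t<\infty$.

Since $\|\Pi_\perp h_t\|\le Q_t=O(t^{-2})$, equation (1) gives the first recursion of Lemma 3.6. That recursion implies $U_{t+1,i}=U_{t,i}+O(1/t)$. The second then follows from $P_{t+1}-P_t=(t+1)\sum_iq_{t+1,i}a_i$.

Lemma 3.6 shows that $u_t-\sigma\ln t$ converges, and that $\kappa>2$ if $I_1\ne\emptyset$. Together with $\Pi r_t\to\bar v$, this proves the expansion.

*The risk for $\alpha=1$.* We now have $Q_t=\Theta(t^{-\kappa})$ if $I_1\neq\emptyset$, and $Q_t\le e^{-\Omega(t^2)}$ otherwise. Let $v_t:=\Pi w_t-\bar v$ and $X_t:=(v_t,\Pi g_{t-1})$, so that $X_t\to0$.

Let $\Sigma$ be the Hessian of $f_0$ at $\bar v$, whose eigenvalues lie in $(0,1]$. Then $\Pi h_t=\Sigma v_t+O(\|v_t\|^2+Q_t)$. Since $\beta_t\to1$,

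$$X_{t+1}=\begin{pmatrix}I-2\Sigma&-I\\ \Sigma&I\end{pmatrix}X_t+o(\|X_t\|)+O(Q_t).$$

An eigenvalue $\lambda$ of $\Sigma$ contributes the roots of $\mu^2-2(1-\lambda)\mu+(1-\lambda)$, which have modulus $\sqrt{1-\lambda}<1$. Hence there are a norm $|\cdot|$ and $\theta<1$ such that $|X_{t+1}|\le\theta|X_t|+CQ_t$ for large $t$.

So $X_t=O(t^{-\kappa})$ if $I_1\ne\emptyset$, and $X_t$ decays geometrically otherwise. By (3), $Q_t\le F_t\le C(Q_t+\|v_t\|^2)$, which finishes the proof. ∎

## C Omitted Proofs from Section 4

Let $V(u):=\sum_{i\in I_1}c_ie^{-\langle a_i,u\rangle}$, $G:=-\nabla V$ and $P(\tau):=\tau W'(\tau)$. Equation (2) is equivalent to

$$W(\tau)=\int_0^\tau s\ln(\tau/s)\,G(W(s))\,ds,\qquad P(\tau)=\int_0^\tau s\,G(W(s))\,ds.\tag{7}$$

The kernel $s\ln(\tau/s)$ is continuous on $\{0\le s\le\tau\}$. The usual contraction and Gronwall arguments therefore give local existence, uniqueness, and continuous dependence on the weights.

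*Proof of Lemma 4.2.* Differentiation gives $(\tau^2V(W)+\frac12\|P\|^2)'=2\tau V(W)$, and $\tau V(W)\le\langle\hat w,P'\rangle$. Therefore

$$\tau^2V(W)+\tfrac12\|P\|^2=2\int_0^\tau sV(W(s))\,ds\le2\langle\hat w,P\rangle.\tag{8}$$

Thus $\|P\|\le4\|\hat w\|$, the solution is global, $\tau^2V(W)$ is bounded, and the masses are finite. By (7), $P(\tau)\to\sum_im_ia_i$.

The functions $U_i(\tau):=c_i\tau^2e^{-\langle a_i,W(\tau)\rangle}$ satisfy $U_i'=O(1/\tau)$, and $P'=\tau^{-1}\sum_iU_ia_i$. Hence the samples $u_t=W(t)$ and $P_t=P(t)$ satisfy the hypotheses of Lemma 3.6. That lemma gives $\langle a_i,\sigma_\infty\rangle>2$ and $\tau^2V(W(\tau))\to0$. Letting $\tau\to\infty$ in (8) gives the Pohozaev identity. ∎

*Proof of part 1 of Theorem 4.1.* We suppress the dependence of the iterates on $N$, and constants in this proof do not depend on $N$. Repetition leaves $f_0-f_0(\bar v)$ unchanged, divides each $c_i$ by $N$, and does not increase $F_0$. With $u_t=\Pi_\perp w_t$ and $P_t=\Pi_\perp p_t$, Lemma 3.4(1) therefore gives

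$$q_{t,i}=\frac{c_i}N\exp\big(-\langle a_i,u_t\rangle+O(\sqrt{F_t})\big)\qquad(i\in I_1),\tag{9}$$

uniformly in $N$ and $t$.

*Step 1: the core is fitted first.* For fixed $t_0$, as $N\to\infty$, the quantity $F_{t_0}+\frac12\|g_{t_0}\|^2$ converges to its value for the run on the core alone. That value is $O(t_0^{-2})$ by Lemma 3.5. The monotonicity in Lemma 3.3 yields

$$\lim_{t_0\to\infty}\limsup_{N\to\infty}\sup_{t\ge t_0}F_t=0.\tag{10}$$

*Step 2: times of order $\sqrt N$.* Fix $\tau_0>0$. Let $\nu:=N^{-1/2}$, $T:=\lfloor\tau_0/\nu\rfloor$ and $G_j:=N\sum_{i\in I_1}q_{j,i}a_i$. Unrolling (1) gives

$$P_t=\nu^2\sum_{j\le t}jG_j,\qquad u_t=\nu^2\sum_{j<t}k_{t,j}G_j,\qquad k_{t,j}:=1+j\sum_{l=j+1}^t\frac1l.$$

Here $k_{t,j}\le t$ and $|k_{t,j}-j\ln(t/j)|\le1$, where $j\ln(t/j)$ is read as $0$ at $j=0$.

Let $E_t:=\|u_t-W(t\nu)\|$. If $j\le T$ and $E_j\le1$, then (9) gives $\|G_j-G(W(j\nu))\|\le C_{\tau_0}(E_j+\sqrt{F_j})$. By (10), $\nu\sum_{j\le T}\sqrt{F_j}\to0$. Comparing with the Riemann sums of (7), we get

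$$E_t\le o(1)+\tau_0C_{\tau_0}\,\nu\sum_{j<t}E_j,$$

uniformly in $t\le T$, as long as all earlier errors are at most $1$. Induction and the discrete Gronwall inequality give $\max_{t\le T}E_t\to0$. Hence $u_T\to W(\tau_0)$ and $P_T\to P(\tau_0)$.

*Step 3: later times.* Choose $\delta\in(0,1)$ with $\langle a_i,\sigma_\infty\rangle\ge2+3\delta$ on $I_1$, and let $0<\eta\le\delta$. By Lemma 4.2 and Step 2, we can take $\tau_0$ large so that, for all large $N$, we have $\|P_T-\sigma_\infty\|\le\eta$ and $T^2V(u_T)/N$ is as small as we wish.

We claim that $\sum_{j=T}^tjQ_j\le\eta$ for every $t\ge T$. Assume this holds with $t-1$ in place of $t$, which is vacuous at $t=T$. For $T\le j<t$ we then have $\|P_j-P_T\|\le\eta$, and so $\langle a_i,P_j\rangle\ge2+\delta$. By (1), for $T\le j\le t$,

$$\langle a_i,u_j\rangle\ge\langle a_i,u_T\rangle+(2+\delta)\ln\frac{j+1}{T+1}-1.$$

Now (9) gives

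$$\sum_{j=T}^tjQ_j\le\frac{CV(u_T)}N\sum_{j\ge T}j\Big(\frac{T+1}{j+1}\Big)^{2+\delta}\le\frac{8C}\delta\cdot\frac{T^2V(u_T)}N.$$

The constant $C$ does not depend on $\tau_0$, so our choice of $\tau_0$ can make this at most $\eta$. The claim follows by induction. Thus $\|\sigma_N-\sigma_\infty\|\le2\eta$ for all large $N$. ∎

*Proof of part 3 of Theorem 4.1.* Take two fringe vectors with $\langle a_1,a_2\rangle>\|a_1\|^2/2$, and set $c_1=1$. We first show that

$$\sigma_\infty\to\frac{4a_1}{\|a_1\|^2}\qquad\text{as }c_2\to0.\tag{11}$$

At $c_2=0$, the solution of (2) is

$$W(\tau)=\frac{2a_1}{\|a_1\|^2}\ln\Big(1+\frac{\|a_1\|^2\tau^2}8\Big),$$

and $\langle a_2,P(\tau)\rangle$ tends to a limit greater than $2$. By continuous dependence, there are $\tau_0,\delta>0$ with $\langle a_2,P(\tau_0)\rangle\ge2+\delta$ for all small $c_2$.

Since $\langle a_1,a_2\rangle>0$, the function $\langle a_2,P\rangle$ is nonnegative and nondecreasing. So $\langle a_2,W(\tau)\rangle\ge(2+\delta)\max\{0,\ln(\tau/\tau_0)\}$, and

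$$m_2\le c_2\tau_0^2\Big(\frac12+\frac1\delta\Big)\to0.$$

By (8), $m_1$ is bounded. Lemma 4.2 then gives $m_1^2\|a_1\|^2-4m_1\to0$ and $m_1\|a_1\|^2\ge2-o(1)$. This proves (11).

A common factor in the weights only rescales $\tau$, and leaves $\sigma_\infty$ unchanged. So for $a_1,a_2\perp\mathbf e_3$, the limit (11) is realized by datasets with core $\{\pm\mathbf e_3\}$, one copy of $-a_2$, and a growing number of copies of $-a_1$.

For the margin, take $a_1=\varepsilon\mathbf e_1$ and $a_2=(\frac12+\varepsilon)\varepsilon\mathbf e_1+\frac12\mathbf e_2$. The vector $\mathbf e_1/\varepsilon+\mathbf e_2$ satisfies the constraints defining $\hat w$. Hence $\rho(a_1)\le(\frac12+\varepsilon)\sqrt{1+\varepsilon^2}$, which tends to $1/2$ as $\varepsilon\to0$.

For the angle, take $a_1=(\mathbf e_1+(1-\varepsilon)\mathbf e_2)/2$ and $a_2=\mathbf e_1/2$. Then $\hat w=2\mathbf e_1$, and $\angle(a_1,\hat w)\to45^\circ$. ∎

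*Proof of Proposition 4.3.* For part 1 we use the uniqueness theorem of Lin and Zhang (2010). Let $B$ be symmetric, entrywise nonnegative, irreducible and invertible. If two radial solutions $\phi,\tilde\phi$ of $\Delta\phi_i+\sum_jB_{ij}e^{\phi_j}=0$ on $\mathbb R^2$ have the same finite masses $\int e^{\phi_i}$, then $\tilde\phi_i(x)=\phi_i(\theta x)+2\ln\theta$ for some $\theta>0$ and all $i$.

The functions $\phi_i(x):=\ln c_i-\langle a_i,W(\|x\|)\rangle$ solve this system with $B_{ij}=\langle a_i,a_j\rangle$, and their masses are $2\pi m_i$. If $\sigma_\infty=\mu\hat w$, linear independence gives $m_i=\mu\lambda_i$, and the Pohozaev identity gives $\mu=4$. The masses are thus determined, so the values $c_i=e^{\phi_i(0)}$ are determined up to a common factor.

For part 2 we use the scattering theorem of Moser (1975). Consider any solution of the open Toda lattice $\xi_j''=e^{\xi_{j-1}-\xi_j}-e^{\xi_j-\xi_{j+1}}$, $1\le j\le k+1$, where terms with an index out of range are omitted. Its limiting velocities at $+\infty$ are a permutation of those at $-\infty$.

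Here $\hat w_j=\sqrt2\,(k/2+1-j)$, and $\langle a_i,\hat w\rangle=1$ for every $i$. So $Y(s):=W(e^s)-2s\hat w$ satisfies

$$Y''=\sum_ic_ia_ie^{-\langle a_i,Y\rangle},\qquad Y'(-\infty)=-2\hat w,\qquad Y'(+\infty)=\sigma_\infty-2\hat w.$$

A translate of $-Y/\sqrt2$ solves the open Toda lattice. Hence $\sigma_\infty-2\hat w$ is a permutation of $-2\hat w$. Its coordinates are decreasing, because $\langle a_i,\sigma_\infty\rangle>2$. The decreasing rearrangement of $-2\hat w$ is $2\hat w$, so $\sigma_\infty=4\hat w$. ∎

## D Omitted Proofs from Section 5

*Proof of Theorem 5.1.* For part 1, let $\chi(x):=\bar\gamma\|x\|-\langle\bar z,x\rangle$. This function is subadditive. Since $\|\bar z\|=\bar\gamma$, expanding the square shows that $\chi(x)\le\|x-\mu\bar z\|^2/(2\mu)$ for every $\mu>0$. Applying this to each term of $-w_t=\sum_{j<t}(g_j+Z^\top q_j)$,

$$\chi(-w_t)\le\sum_{j=1}^{t-1}\frac{\alpha+1}{2j}\|\tilde g_j\|^2+\frac12\sum_{j<t}\|h_j\|^2.$$

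On the other hand, summing Lemma 3.3 gives

$$\sum_{j=1}^{t-1}\frac{\beta_j^{-2}-1}2\|\tilde g_j\|^2+\frac12\sum_{j<t}\|h_j\|^2\le F_0-F_t=\ln n-\psi(Zw_t)+\langle\bar z,w_t\rangle.$$

Since $\alpha\ge1$, we have $(\beta_j^{-2}-1)/2\ge\alpha/j\ge(\alpha+1)/(2j)$. The two displays therefore combine to give

$$\psi(Zw_t)+\bar\gamma\|w_t\|\le\ln n.$$

Part 1 follows from $\gamma(w_t)\ge-\psi(Zw_t)/\|w_t\|$ and $\|w_t\|\ge\langle\bar u,w_t\rangle\ge\bar\gamma A_t$.

For part 2, write

$$\bar\gamma-\gamma(w_t)=\frac{\bar\gamma(\|w_t\|-\langle\bar u,w_t\rangle)+\max_i\langle\tilde z_i,w_t\rangle}{\|w_t\|}.$$

By Theorem 3.1, $w_t=\bar\gamma A_t\bar u+O(\ln t)$. So $\|w_t\|\sim\bar\gamma A_t$, and the first term in the numerator is $O(\ln^2(t)/t^2)$. The second term equals $F_t+f_0(\bar v)+\ln\|q_t\|_\infty$, which tends to $H(\bar q)+\ln\|\bar q\|_\infty$. This gives the limit.

For orthogonal examples, $\bar q_i\propto\|z_i\|^{-2}$. Choose the norms so that $\bar q_1=1/\ln n$ and the other entries are equal. Then

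$$H(\bar q)+\ln\|\bar q\|_\infty\ge\Big(1-\frac1{\ln n}\Big)\ln(n-1)-\ln\ln n.$$

For part 3, Theorem 3.1 gives

$$\frac{t^2}{\ln t}\Big(\frac{w_t}{\|w_t\|}-\bar u\Big)\to\frac4{\bar\gamma}\big(\sigma-\langle\sigma,\bar u\rangle\bar u\big).$$

The span of $\{z_j:j\in I_0\}$ contains $\bar u$ and $S$. Modulo this span, $\sigma$ equals $-\sum_{i\notin I_0}M_iz_i$, which is nonzero by linear independence and $M_i>0$. Hence $\sigma$ is not a multiple of $\bar u$, and the limit is nonzero. ∎
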